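# Sure screening of large correlated groups: the minimax signal exponent

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When covariates form groups of size proportional to the sample size $n$, a few active groups contain more coefficients than there are observations, and an active group may be marginally uncorrelated with the response. We determine when the active groups can still be found. Consider a Gaussian linear model with $r$ groups of size $q$, where $q/n\to a>0$ and $2n\le r\le\exp(n^{\xi_0})$ for some $\xi_0<1$. The covariance matrix is unknown, with eigenvalues in a known interval $[b,1]$. At most $s\le n$ groups are active, each with squared coefficient norm at least $\lambda\operatorname{Var}(Y)$, and $s\lambda\to0$. Whether $s$ is bounded or not, the smallest signal that permits sure screening is $\lambda=(\log r/n)^{(1+o(1))\omega/2}$, where $\omega$ is an explicit function of $b$ and $(s-1)q/n$. Above this boundary, a forward procedure captures all active groups in a list of $O(s)$ groups. Below it, every procedure listing at most $r^{1-\eta}$ groups, with $\eta>0$ fixed, fails in the worst case. In particular, when $\lambda=s^{-1-o(1)}$, the number of groups that can be found is only $\exp\{(1+o(1))\sqrt{\vartheta\log(n/\log r)}\}$, with $\vartheta=\log\{(1+\sqrt b)/(1-\sqrt b)\}$. With known covariance, a power of $n$ can be found.

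**KEYWORDS** Feature screening; Grouped covariates; Minimax lower bound; Sure screening property; Ultrahigh dimension

## 1. Introduction

Feature screening reduces ultrahigh dimensional data to a short list that should contain every influential covariate. Fan and Lv (2008) proved this sure screening property for ranking by marginal correlation. In genome-wide association studies the natural unit is a gene, and Kang, Hong, and Li (2017) and Qiu and Ahn (2020) accordingly screened covariates by groups. Song and Xie (2019) allowed each group to have size proportional to $n$. They showed that one F-test per group retains all groups with noncentrality of order $n^{1-\kappa}$, among as many as $\exp(n^{1-2\kappa})$ groups.

Their theorem defines an active group through the regression on that group alone. The scientific target is the set of groups in the joint model, and they remark that the two notions can be equivalent. With correlated groups, however, the marginal effect of an active group can cancel completely.

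The usual remedies are iterative screening (Fan, Samworth, and Wu 2009), forward regression (Wang 2009), projection (Wang and Leng 2016), and the group Lasso (Lounici et al. 2011). The guarantees known to us for these methods need fewer active coefficients than observations, which excludes even three groups of size $n/2$. Sharp results on group selection are available in the sequence model (Butucea et al. 2023), where groups cannot mask one another.

The closest work beyond the sample size concerns estimation of a single functional. Dicker (2014) and Verzelen and Gassiat (2018) estimated explained variance with known covariance, and the latter showed that an unknown covariance is an obstacle. Kong and Valiant (2018) treated unknown covariance by polynomial approximation and gave lower bounds. For a linear functional in proportional dimension, Lu (2026) identified the minimax exponent through a harmonic measure and the two-constants theorem. Our extrapolation step uses the same device.

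Screening raises different questions. An estimation lower bound says that two values of a coefficient can be confused, but a screening procedure may simply keep every suspicious group. To defeat it, we construct an active group that appears independent of the response and of all other groups. In the other direction, estimates must hold for exponentially many conditioning sets, and their dimension divided by $n$ may diverge. We obtain matching exponents for bounded and growing $s$, with two main consequences.

- For fixed $s$, the exponent $1-2\kappa$ of Song and Xie is attainable in the joint model exactly when $(s-1)a\le1$.
- With unknown covariance, only $\exp\{O(\sqrt{\log n})\}$ groups of comparable strength can be found in the worst case.

Section 2 defines the procedure. Section 3 states its sure screening property and the lower bound. Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Supplementary material.

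## 2. Joint group screening procedure

We observe $n$ independent copies of a centered vector $(Y,X)$, where $X=(X_1,\dots,X_r)$ and $X_j\in\mathbb R^q$. The joint model and its active set are
$$Y=\sum_{j=1}^rX_j^T\beta_j+e,\qquad \mathcal D=\{j:\beta_j\ne0\}.$$
Write $\Sigma=\operatorname{Cov}(X)$ and $\gamma=\operatorname{Cov}(X,Y)$. The units are chosen so that the eigenvalues of $\Sigma$ lie in $[b,1]$, with $0<b<1$. The constant $b$ and a bound $s$ on $|\mathcal D|$ are given. Subscripts select groups, bold letters denote data matrices with $n$ rows, and transposes never involve complex conjugation.

For a set $S$ of groups, the covariance between group $j$ and the residual of $Y$ on $X_S$ is
$$c_{j|S}=\gamma_j-\Sigma_{jS}\Sigma_S^{-1}\gamma_S .$$
We want to rank groups by $\|c_{j|S}\|$. Least squares is unavailable when $|S|q\ge n$, so we introduce
$$f(z)=\gamma_j+\Sigma_{jS}(zI-\Sigma_S)^{-1}\gamma_S,\qquad F_{j|S}(z)=f(z)^Tf(z).$$
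The function $F_{j|S}$ is analytic off $[b,1]$, and $F_{j|S}(0)=\|c_{j|S}\|^2$.

For $j\notin S$, put $G=\mathbf X_S\mathbf X_S^T/n$ and $K=\mathbf X_j\mathbf X_j^T/n$. For $\operatorname{Im}x>0$, define
$$R=(xI-G)^{-1},\qquad z(x)=\frac n{\operatorname{tr}R},\qquad \theta=\frac{\operatorname{tr}(KR^2)}{\operatorname{tr}(R^2)},$$
with $\theta=0$ if its denominator vanishes. Our statistic is
$$\hat F_{j|S}(x)=\frac{z(x)^2}{n}\,\mathbf Y^TR(K-\theta I)R\,\mathbf Y .$$
It is a centered kernel statistic of the kind used by Wu et al. (2011), applied to ridge residuals with a complex penalty. It estimates $F_{j|S}(z(x))$.

We next extrapolate to $z=0$. Let $\bar s$ be the largest size of a conditioning set, let $h\in(0,1)$ be a tuning constant, and set
$$\bar\delta=(1+h)\max(1,\bar sq/n),\qquad \mathcal X=\{x:|\operatorname{Re}x|\le4\bar\delta,\ h^2/2\le\operatorname{Im}x\le4\bar\delta\}.$$
For $z\notin[b,1]$, let $\zeta(z)$ be the solution in the unit disc of
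$$z=\frac{1+b}2-\frac{1-b}4\left(\zeta+\zeta^{-1}\right).$$
Let $N=\lceil\log^2n\rceil$. Consider real polynomials $p$ of degree at most $N$ whose coefficients are bounded in absolute value by $N^5\|\mathbf Y\|^2/n$. Among them, let $\hat p$ minimize
$$\max_x\left|p(\zeta(z(x)))-\hat F_{j|S}(x)\right|,$$
where $x$ runs over a grid of mesh $n^{-1/2}$ in $\mathcal X$. This is a convex program. The score of group $j$ given $S$ is
$$\nu_{j|S}=\max\{\hat p(\zeta(0)),0\}^{1/2}.$$

With a second tuning constant $s_0$, the procedure is as follows.

1. Set $M=4\lceil(2/b)\log(4/b)\rceil$. Take $\bar s=s-1$ if $s\le s_0$, and $\bar s=Ms$ otherwise.
2. If $s\le s_0$, grow a tree of depth $s$ from the empty set. The children of $S$ are the sets $S\cup\{j\}$ for the $Ms$ groups $j\notin S$ with the highest scores $\nu_{j|S}$. Let $\hat{\mathcal D}$ be the union of all nodes.
3. If $s>s_0$, start from the empty set and repeatedly add the group with the highest score. Let $\hat{\mathcal D}$ be the set reached after $Ms$ steps.
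4. If $s>s_0$ and a signal level $\lambda$ is specified, let $\tilde{\mathcal D}$ consist of those $j\in\hat{\mathcal D}$ with $\nu_{j|\hat{\mathcal D}\setminus\{j\}}\ge(b/2)(\lambda\|\mathbf Y\|^2/n)^{1/2}$.

The procedure computes $O(sr)$ scores and keeps $O(s)$ groups. The tree avoids conditioning on more than $s-1$ groups, which matters for the exponent when $s$ is small.

## 3. Properties of joint group screening

The constants $a$, $b$ and $\xi_0$ are fixed, while $q,r,s,\lambda$ may depend on $n$.

**(C1)** $X\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[b,1]$, and $e$ is an independent centered normal error with unknown positive variance.

**(C2)** $|\mathcal D|\le s$, and $\|\beta_j\|^2\ge\lambda\operatorname{Var}(Y)$ for all $j\in\mathcal D$.

**(C3)** $q/n\to a\in(0,\infty)$, $\ 2n\le r\le\exp(n^{\xi_0})$ with $\xi_0<1$, $\ 1\le s\le n$, and $s\lambda\to0$.

Let $\Theta$ be the class of distributions satisfying (C1) and (C2). No marginal correlation is assumed. The last part of (C3) is mild, since $|\mathcal D|\lambda\le1/b$ always holds.

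Define $\omega(\delta)=1$ for $0\le\delta\le1$. For $\delta>1$, put
$$x_\pm=(\sqrt\delta\pm1)^2,\qquad w=\frac{b(\delta-1+b)}{1-b},\qquad P(x)=(x+w)(x_--x)(x_+-x),$$
$$\omega(\delta)=\int_{-w}^{0}\frac{dx}{\sqrt{P(x)}}\Bigg/\int_{-w}^{x_-}\frac{dx}{\sqrt{P(x)}}.\tag{1}$$

**Lemma 1.** *The function $\omega$ is continuous and positive, and $\omega(\delta)<1$ for $\delta>1$. As $\delta\to\infty$,*
$$\omega(\delta)\sim\frac{2\vartheta}{\log\delta},\qquad\vartheta=\log\frac{1+\sqrt b}{1-\sqrt b}.$$
*For $\delta>1$, $\omega(\delta)$ is the harmonic measure at $0$ of the outer circle in the domain $\{|z-1|<\sqrt\delta\}\setminus[b,1]$.*

**Lemma 2.** *Assume (C1), $q/n\to a>0$, $\bar s\le n^{o(1)}$ and $\log n\le\log r\le L\le n^{\xi_0}$. For large $n$, with probability at least $1-e^{-2L}$,*
$$|\hat F_{j|S}(x)-F_{j|S}(z(x))|\le(2\bar\delta)^C\operatorname{Var}(Y)\sqrt{L/n}$$
*for all $|S|\le\bar s$, $j\notin S$ and $x\in\mathcal X$. The constant $C$ depends only on $a$ and $h$.*

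The polynomial dependence on $\bar\delta$ is what allows $s$ to grow. From now on,
$$\delta=(s-1)q/n,\qquad\omega=\omega(\delta).$$

**Theorem 1 (Sure screening property).** *Assume (C3) and fix $\eta\in(0,1)$. There are tuning constants $h,s_0$, depending only on $a,b,\eta$, with the following property. If $\log r\le L\le n^{\xi_0}$ and*
$$\lambda\ge(L/n)^{(1-\eta)\omega/2},$$
*then for large $n$,*
$$\inf_\Theta P(\mathcal D\subseteq\hat{\mathcal D})\ge1-e^{-L}.$$
*If $s>s_0$, the same bound holds for $P(\tilde{\mathcal D}=\mathcal D)$.*

The next theorem shows that the exponent cannot be improved, even with unlimited computation and a much longer list.

**Theorem 2 (Impossibility).** *Assume (C3) and fix $\eta\in(0,1)$. Let $\hat{\mathcal D}$ be any procedure, possibly randomized, that keeps at most $m$ groups.*

*(a) If $\lambda\le(\log r/n)^{(1+\eta)\omega/2}$ and $m\le r^{1-\eta}$, then $\inf_\Theta P(\mathcal D\subseteq\hat{\mathcal D})\to0$.*

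*(b) If $\lambda\le n^{-(1+\eta)\omega/2}$, then $\inf_\Theta P(\mathcal D\subseteq\hat{\mathcal D})\le m/(r-s+1)+o(1)$.*

The bound in (b) is the success probability of a random guess among $r-s+1$ candidates. Substituting Lemma 1 into the two theorems gives the following corollaries.

**Corollary 1 (Fixed $s$).** *Assume (C3), with $s$ fixed, $\lambda=n^{-\kappa}$ and $\log r=n^{\xi+o(1)}$. Put*
$$\xi^*=1-\frac{2\kappa}{\omega((s-1)a)}.$$
*If $\xi<\xi'<\xi^*$, the suitably tuned procedure keeps $O(1)$ groups and, uniformly over $\Theta$, misses an active group with probability at most $\exp(-n^{\xi'})$ for large $n$. If $\xi>\xi^*$, every procedure keeping at most $r^{1-\eta}$ groups has worst-case success probability tending to zero.*

**Corollary 2 (The number of groups that can be found).** *Assume (C3), with $s\to\infty$ and $\lambda=s^{-1-o(1)}$. Put*
$$s^*=\exp\sqrt{\vartheta\log(n/\log r)} .$$
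*If $s\le(s^*)^{1-\eta}$, the suitably tuned procedure satisfies $\inf_\Theta P(\tilde{\mathcal D}=\mathcal D)\to1$. If $s\ge(s^*)^{1+\eta}$, every procedure keeping at most $r^{1-\eta}$ groups has worst-case success probability tending to zero.*

Genotypes are not normally distributed. When $s$ is not too small, and in particular near $s^*$, the same boundary is attainable without normality.

**Theorem 3 (Sub-Gaussian data).** *Replace normality in (C1) by the assumption that $u^T(X,Y/\operatorname{sd}(Y))$ has sub-Gaussian norm at most a fixed $C_0$ for all unit vectors $u$. Define $\beta=\Sigma^{-1}\gamma$; the error need not be independent of $X$. If $\log s/\log\log n\to\infty$, then Theorem 1 remains true with the sample-splitting score defined in Section S.5.*

## 4. Examples

### 4.1. Known covariance or independent groups

For $S=\emptyset$, our statistic is $\mathbf Y^T(K-n^{-1}\operatorname{tr}(K)I)\mathbf Y/n$, which appears in Verzelen and Gassiat (2018). By Lemma 2 it estimates every $\|\gamma_j\|^2$ with error $O(\operatorname{Var}(Y)\sqrt{\log r/n})$.

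If the groups are independent, then $\gamma_j=\Sigma_{jj}\beta_j$. If $\Sigma$ is known, we can replace $X$ by $\sqrt b\,\Sigma^{-1}X$, whose covariance with $Y$ is $\sqrt b\,\beta$. In either case all active groups rank above all inactive ones once $\lambda\ge C\sqrt{\log r/n}$, whatever the value of $s$. Thus on the order of $\sqrt{n/\log r}$ groups can be found. The much smaller number in Corollary 2 is caused by unknown correlation between groups.

### 4.2. Groups of size $n/2$

The autoregressive matrix $(0.5^{|k-l|})$ used by Song and Xie has condition number below 9. Take the corresponding class, $b=1/9$, with $a=1/2$.

For $s=3$ we have $\omega((s-1)a)=1$. The boundary is $\xi^*=1-2\kappa$, although the model has $3n/2$ coefficients. For $s=9$, formula (1) gives $\omega(4)\approx0.34$, so $\xi^*\approx1-5.8\kappa$. With $\lambda=n^{-1/5}$, Theorem 2(b) shows that a list containing 5% of all groups has worst-case success probability at most $0.05+o(1)$. For growing $s$, the constant in Corollary 2 is $\vartheta=\log2$.

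## 5. Discussion

The difficulty of finding a group is governed by the total size of the other active groups. Up to total size $n$, they do not change the signal exponent. Beyond that, they can conceal the group, even though the covariance matrix is well conditioned. The coefficients in our lower bound are dense within groups, so the effect is unrelated to the known weakness of the F-test against sparse alternatives.

The results are asymptotic and worst case, and they locate the boundary on the logarithmic scale only. The procedure uses $b$ and $s$, and we have not studied its numerical performance. For $s\le s_0$ we prove screening but not exact selection. The non-Gaussian case is covered only when $\log s/\log\log n\to\infty$.

## Supplementary material

Positive constants $c,C$ do not depend on $n$ or on the distribution in $\Theta$, and $n$ is large throughout. We use four standard facts.

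- **(T1)** An $n\times d$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt n+t$ and, if $d\ge n$, smallest singular value at least $\sqrt d-\sqrt n-t$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001).
- **(T2)** For $Z\sim N(0,I_n)$, fixed complex $A,v$ and $1\le L'\le n$, we have $|Z^TAZ-\operatorname{tr}A|\le C\|A\|\sqrt{nL'}$ and $|Z^Tv|\le C\|v\|\sqrt{L'}$ with probability at least $1-e^{-L'}$ (Vershynin 2018).
- **(T3)** If an analytic function is bounded by 1 on a domain and by $y\le1$ on a boundary set, its modulus at a point is at most $y$ raised to the harmonic measure of that set (the two-constants theorem; Ransford 1995).
- **(T4)** The squared norm of a Gaussian vector in $\mathbb R^q$ with any mean and covariance at least $\sigma^2I$ is stochastically at least $\sigma^2\chi^2_q$ (Anderson 1955).

### S.1. Proof of Lemma 1

Allow arbitrary $w>0$ and $0<x_-<x_+$, and denote the ratio in (1) by $\tilde\omega(w,x_-,x_+)$. It is continuous, lies in $(0,1)$, and tends to 1 as $x_-\to0$ while $w$ and $x_+$ tend to positive limits. This proves the first assertions.

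Suppose that $\delta\to\infty$, $x_\pm/\delta\to1$, $x_+-x_-\asymp\sqrt\delta$ and $w/\delta\to W=b/(1-b)$. After the substitution $x=\delta y$, the numerator of (1) is asymptotic to
$$\delta^{-1/2}\int_{-W}^0\frac{dy}{(1-y)\sqrt{y+W}}=\delta^{-1/2}\sqrt{1-b}\;\vartheta .$$
The denominator has a logarithmic singularity at $y=1$, cut off at distance of order $\delta^{-1/2}$. It is therefore asymptotic to $\delta^{-1/2}\sqrt{1-b}\,(\log\delta)/2$. Hence
$$\tilde\omega(w,x_-,x_+)\sim2\vartheta/\log\delta.\tag{2}$$

The Schwarz–Christoffel map
$$u(x)=\int_x^{x_-}P(y)^{-1/2}\,dy\tag{3}$$
sends the upper half-plane onto the rectangle $0<\operatorname{Re}u<U$, $-V<\operatorname{Im}u<0$. Here $U=u(-w)$ and $V=\int_{x_-}^{x_+}|P|^{-1/2}$. The intervals $[x_-,x_+]$ and $[-\infty,-w]$ go to the sides $\operatorname{Re}u=0$ and $\operatorname{Re}u=U$.

By reflection, $1-\operatorname{Re}u/U$ is harmonic off these two intervals. It equals 1 on the first, 0 on the second, and $\tilde\omega$ at the origin. For the values in (1), the map $x=1+\delta+(z-1)+\delta/(z-1)$ takes $\{|z-1|<\sqrt\delta\}$ conformally onto the complement of $[x_-,x_+]$ in the Riemann sphere. It sends $0$ to $0$ and $[b,1]$ to $[-\infty,-w]$, which proves the last assertion. ∎

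Under (C3), Lemma 1 gives
$$\omega\asymp1/\log(2s).\tag{4}$$

### S.2. Proof of Lemma 2

We prove an anisotropic resolvent approximation of the type in Knowles and Yin (2017), with the exponential probability and the dependence on $\bar\delta$ that we need.

By homogeneity, let $\operatorname{Var}(Y)=1$, and put $\varepsilon=\sqrt{L/n}$. The letter $Q$ denotes a quantity of the form $(2\bar\delta)^C$, which may change between occurrences. Note that $Q\varepsilon\to0$. We use (T1) and (T2) with failure probability $e^{-L'}$, where $L'=C(\bar s+1)L\le\min(n,QL)$. This permits a union bound over all pairs $(S,j)$ and over $n^C$ events for each pair.

*Step 1: Notation and norm bounds.* Fix $(S,j)$. Let $W=(\mathbf X_S,\mathbf X_j,\mathbf Y)$. Its rows have covariance $\Omega$ with $\|\Omega\|\le2$. Let $P_S,P_j$ be the coordinate projections, and for complex $t$ set
$$A=P_S+tP_j,\quad R=(xI-WAW^T/n)^{-1},\quad\mu=\frac{\operatorname{tr}R}n,\quad B=\frac{W^TRW}n,$$
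$$T(u,t)=(I-u\Omega A)^{-1}.$$
Let $x$ range over the $h^2/4$-neighborhood $\mathcal X'$ of $\mathcal X$. By (T1), we may assume $\|W\|^2\le Qn$.

At $t=0$, the spectral decomposition of $G$ shows that $z=1/\mu$ satisfies $\operatorname{Im}z\ge\operatorname{Im}x$ and $|z|\le Q$. The matrix $I-\mu\Omega P_S$ is block triangular, with diagonal blocks $\mu(zI-\Sigma_S)$ and $I$, so its inverse has norm at most $Q$. By perturbation, there are deterministic $Q_1,Q_2$ of the same form such that
$$\|R\|\le C,\qquad\|T(\mu,t)\|\le Q_1\qquad\text{for }x\in\mathcal X',\ |t|\le1/Q_2 .$$

*Step 2: One direction.* Fix $(x,t)$, a coordinate vector $e_i$ and a deterministic vector $\alpha$. We claim that
$$\alpha^T\{(I-\mu\Omega A)B-\mu\Omega\}e_i=O(Q\varepsilon\|\alpha\|).\tag{5}$$
By linearity, take $\alpha$ real and nonzero. Put
$$\sigma^2=\alpha^T\Omega\alpha,\qquad Z=W\alpha/\sigma,\qquad\rho=\Omega\alpha/\sigma,\qquad W'=W-Z\rho^T.$$
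Then $Z\sim N(0,I_n)$ is independent of $W'$, and $\|\rho\|^2\le2$. Define $R'$ as $R$ with $W'$ in place of $W$. As above, $\|W'\|^2\le Qn$ and $\|R'\|\le C$. Since $R-R'$ has rank at most two, $|\operatorname{tr}R-\operatorname{tr}R'|\le C$.

Let $\mathbf u=RWe_i$, $v=W^T\mathbf u/n=Be_i$ and $v_0=Z^T\mathbf u/n=\alpha^Tv/\sigma$. Then $x\mathbf u=W(e_i+Av)$ and $v=v_0\rho+W'^T\mathbf u/n$. Combining these identities gives
$$\mathbf u=R'\{Z\rho^T(e_i+Av)+W'e_i+v_0W'A\rho\}.$$
Multiply by $Z^T/n$ and apply (T2), conditionally on $W'$, to $Z^TR'Z$, $Z^TR'W'e_i$ and $Z^TR'W'A\rho$. Also $\|Z\|^2\le Cn$, so $\|v\|$ and $|v_0|$ are at most $Q$. We obtain
$$v_0=\mu\rho^T(e_i+Av)+O(Q\varepsilon).$$
Multiplication by $\sigma$ gives (5).

*Step 3: Uniformity.* Consider the deterministic set of triples $(x,t,u)$ with $x\in\mathcal X'$, $|t|\le1/Q_2$, $|u|\le C$ and $\|T(u,t)\|\le Q_1$. Apply (5) with $\alpha=T(u,t)^Te_i$, for every $i$, on a $1/n$-net of this set. By the resolvent identity, the left side of (5) is $Q$-Lipschitz in the triple, so the bound holds on the whole set. We may therefore take $u=\mu$, which yields
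$$B_{ii}=\mu\,\{T(\mu,t)\Omega\}_{ii}+O(Q\varepsilon)\tag{6}$$
uniformly in $i$, $x$ and $t$.

*Step 4: The trace.* Take $t=0$ and sum (6) over the coordinates in $S$. The left side sums to $\operatorname{tr}(RG)=n(x\mu-1)$. Writing $\sigma_k$ for the eigenvalues of $\Sigma_S$, we get
$$x=\psi(z(x))+O(Q\varepsilon),\qquad\psi(z)=z+\frac1n\sum_k\sigma_k+\frac1n\sum_k\frac{\sigma_k^2}{z-\sigma_k}.\tag{7}$$
Cauchy's estimate gives $\psi'(z(x))z'(x)=1+O(Q\varepsilon)$ on $\mathcal X$. Here $|\psi'(z(x))|\le Q$ and $z'=z^2\operatorname{tr}(R^2)/n$. Thus $|\operatorname{tr}(R^2)|\ge n/Q$, and $|\theta|\le Q$.

*Step 5: Differentiation.* Use (6) for the coordinate $e_Y$ of the response. Its error is analytic in $(x,t)$, so its first derivatives at $x\in\mathcal X$, $t=0$ are $O(Q\varepsilon)$. Apply $\partial_t+\theta\partial_x$. This operator sends $R$ to $R(K-\theta I)R$, and it annihilates $\mu$ by the definition of $\theta$. Therefore
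$$\mathbf Y^TR(K-\theta I)R\mathbf Y/n=\mu^2e_Y^TT\Omega P_jT\Omega e_Y+O(Q\varepsilon),$$
where $T=T(\mu,0)$. The matrix $T\Omega$ is symmetric, and block inversion shows that the $j$th block of $T\Omega e_Y$ is $f(z)$. Multiplying by $z^2$ proves the lemma. ∎

We also record where the points $z(x)$ lie. Let
$$\Lambda=\{z:|z-1|=\sqrt{\bar\delta},\ \operatorname{Im}z\ge h\}.$$

**Lemma S1.** *On the event constructed above, every $z_0\in\Lambda$ is within $Q\varepsilon$ of $z(x)$ for some grid point $x$.*

*Proof.* Put $v(z)=n^{-1}\sum_k\sigma_k^2/|z-\sigma_k|^2$, so that $\operatorname{Im}\psi(z)=(1-v(z))\operatorname{Im}z$. Since
$$|z_0-\sigma_k|\ge\sqrt{\bar\delta}-(1-\sigma_k)\ge\sigma_k\sqrt{\bar\delta},$$
we have $v(z_0)\le1/(1+h)$ and $|\psi(z_0)|\le4\bar\delta$. Hence $\psi(z_0)\in\mathcal X$.

Let $x$ be a nearest grid point to $\psi(z_0)$ and put $z_1=z(x)$. By (7), $\psi(z_1)-\psi(z_0)=O(Q\varepsilon)$. In particular $\operatorname{Im}\psi(z_1)>0$, so $v(z_1)<1$. Finally,
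$$\psi(z_1)-\psi(z_0)=(z_1-z_0)\Big\{1-\frac1n\sum_k\frac{\sigma_k^2}{(z_1-\sigma_k)(z_0-\sigma_k)}\Big\}.$$
By Cauchy–Schwarz, the factor in braces has modulus at least $1-(1+h)^{-1/2}$. ∎

### S.3. Proof of Theorem 1

Again let $\operatorname{Var}(Y)=1$. The hypotheses give $\log(2s)\le\log(1/\lambda)\le\omega\log(1/\varepsilon)$. With (4), this implies
$$\log(2s)\le C\sqrt{\log n},\qquad\omega\log(1/\varepsilon)\ge c\sqrt{\log n}.\tag{8}$$
In particular, Lemma 2 applies. Work on its event intersected with $\{1/2\le\|\mathbf Y\|^2/n\le2\}$, which has probability at least $1-e^{-L}$.

*Step 1: Accuracy of the scores.* We show that, for all $|S|\le\bar s$ and $j\notin S$,
$$\big|\nu_{j|S}-\|c_{j|S}\|\big|\le b\sqrt\lambda/8.\tag{9}$$

We have $\|f(z)\|\le1+1/\operatorname{dist}(z,[b,1])$, and this distance is at least $(1-b)(1-|\zeta|)^2/4$. By Cauchy's estimate, $F_{j|S}=\sum_kF_k\zeta^k$ has real coefficients with $|F_k|\le C(k+1)^4$. Its truncation $p_N$ at degree $N$ is thus feasible in the convex program. The truncation error is at most $1/n$ at $z=0$ and on $\{\operatorname{Im}z\ge h^2/2\}$, where $|\zeta|$ is bounded away from 1.

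Put $\Delta(z)=(\hat p-p_N)(\zeta(z))/(CN^6)$, with $C$ chosen so that $|\Delta|\le1$ off $[b,1]$. Lemma 2 and the optimality of $\hat p$ give $|\Delta(z(x))|\le Q\varepsilon$ at the grid points. The derivative of $\Delta$ is bounded on $\{\operatorname{Im}z\ge h^2/2\}$. By Lemma S1, $|\Delta|\le Q\varepsilon$ on $\Lambda$, and by symmetry also on its conjugate.

These two arcs omit at most a fraction $h$ of the circle $|z-1|=\sqrt{\bar\delta}$. Put $\delta'=(1+\sqrt h)^2\bar\delta$. At points of $|z-1|=\sqrt{\delta'}$, the Poisson kernel of the exterior of the smaller circle is at most $3/\sqrt h$. For $h<1/9$, (T3) therefore gives $|\Delta|\le(Q\varepsilon)^{1-3\sqrt h}$ on the larger circle. A second application of (T3), with Lemma 1, gives
$$|\Delta(0)|\le(Q\varepsilon)^{(1-3\sqrt h)\omega(\delta')}\le C\varepsilon^{(1-3\sqrt h)\omega(\delta')}.$$
The last inequality holds because $\omega(\delta')\log(2\bar\delta)$ is bounded.

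For $s>s_0$, with $s_0$ large, we have $\delta\le\delta'\le16M\delta$. By Lemma 1 we can fix $s_0$ so that $\omega(\delta')\ge(1-\eta/4)\omega$ for all such $s$. By continuity we can then fix $h$ so that the same inequality holds for $s\le s_0$, and so that $3\sqrt h\le\eta/4$. It follows from (8) that
$$\big|\hat p(\zeta(0))-\|c_{j|S}\|^2\big|\le CN^6\varepsilon^{(1-\eta/2)\omega}+1/n=o(\lambda).$$
This proves (9).

*Step 2: Population inequalities.* Let $E(S)$ be the minimum of $(\beta-v)^T\Sigma(\beta-v)$ over $v$ supported on $S$. Then
$$b\|\beta_{\mathcal D\setminus S}\|^2\le E(S)\le\|\beta_{\mathcal D\setminus S}\|^2 .\tag{10}$$
For $S'\supseteq S$, we have $E(S)-E(S')=c^T\Sigma_{S'}^{-1}c$, where $c=(c_{j|S})_{j\in S'}$ vanishes on $S$. Hence
$$\sum_{j\in S'\setminus S}\|c_{j|S}\|^2\le E(S)-E(S')\le\frac1b\sum_{j\in S'\setminus S}\|c_{j|S}\|^2.\tag{11}$$
Suppose $\mathcal D\not\subseteq S$. Taking $S'=S\cup\mathcal D$, we find $k\in\mathcal D\setminus S$ with
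$$\|c_{k|S}\|^2\ge bE(S)/|\mathcal D\setminus S|\ge b^2\lambda.\tag{12}$$
Moreover, (9) implies
$$\|c_{k|S}\|^2\ge b^2\lambda\ \text{ and }\ \nu_{j|S}\ge\nu_{k|S}\quad\Longrightarrow\quad\|c_{j|S}\|^2\ge\tfrac12\|c_{k|S}\|^2.\tag{13}$$

*Step 3: The tree.* By (11), $\sum_{j\notin S}\|c_{j|S}\|^2\le E(S)$. By (13), at most $2s/b\le Ms$ groups score as high as the group $k$ in (12). Every node that is a proper subset of $\mathcal D$ therefore has a child contained in $\mathcal D$. By induction, $\mathcal D$ is a node.

*Step 4: The forward path.* We adapt the dyadic argument of Zhang (2011). Start a phase at a set $S$ that misses some active group, and order the missing groups by decreasing $\|\beta_j\|$. Let $J_l$ contain the first $2^l-1$ of them, or all of them if there are fewer. Let $T_l$ be the sum of $\|\beta_j\|^2$ over the remaining ones. Then $E(S)\le T_0$.

At any later set $S'$, (10) gives $E(S'\cup J_l)\le T_l$. As long as $\mathcal D\not\subseteq S'$, (11)–(13) show that the next step lowers $E$ by at least
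$$b\,2^{-l-1}\{E(S')-T_l\}.$$
Consequently, $2^lM/4$ steps multiply $(E-T_l)_+$ by at most $b/4$. If $E\le2T_{l-1}$ before these steps, then $E\le T_l+bT_{l-1}/2$ after them. This is also true if $\mathcal D$ is covered along the way.

Apply this for $l=1,2,\dots$. The bound $E\le2T_l$ persists until the first $l$ with $T_l<bT_{l-1}/2$, at which point $E<bT_{l-1}$. By (10), the squared norm of the coefficients still missing is then less than $T_{l-1}$. So at least $2^{l-1}$ active groups have been added during the phase, in at most $M2^{l-1}$ steps. Repeating the argument covers $\mathcal D$ within $Ms$ steps.

Finally, let $j\in\hat{\mathcal D}$ and $S=\hat{\mathcal D}\setminus\{j\}$. If $j$ is inactive, then $c_{j|S}=0$. If $j$ is active, then $\|c_{j|S}\|\ge b\sqrt\lambda$ by (12). By (9), $\tilde{\mathcal D}=\mathcal D$. ∎

### S.4. Proof of Theorem 2

The hidden group will contain a multiple of $Y$ plus a linear combination of the other active groups. We choose a prior under which the posterior mean of that combination almost cancels the multiple of $Y$.

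Put $L=\log r$ in (a), $L=1$ in (b), and $y=(L/n)^{1/4}$. The hypotheses and (4) give both $\log(1/\lambda)\ge c\log n/\log(2s)$ and $\log(1/\lambda)\ge\log(2s)$. Hence
$$\log(1/\lambda)\ge c\sqrt{\log n}.\tag{14}$$
By passing to subsequences, assume $\delta\to\delta_\infty\in[0,\infty]$. We first treat $\delta_\infty>1$.

*Step 1: A rational function.* For a small fixed $h>0$, unrelated to the tuning constant, put
$$b'=b+h,\qquad w=\frac{b'(\delta-1+b')}{1-b'},\qquad x_\pm=\{\sqrt\delta\pm(1+h)\}^2.$$
The numbers $w,x_-,x_+$ are all of order $\delta$. By continuity if $\delta_\infty<\infty$, and by (2) otherwise, we can choose $h$ so that
$$\omega':=\tilde\omega(w,x_-,x_+)\le(1+\eta/2)\omega .$$

Take $u,U,V$ from (3). Let $k$ be the least positive integer with $e^{-k\pi U/V}\le y$, and define the Chebyshev-type function
$$\Phi(x)=e^{-k\pi U/V}\cosh\{k\pi u(x)/V\}.$$
It is real on $(-w,\infty)$, so it extends analytically to $\mathbb C\setminus(-\infty,-w]$. It is bounded by 1 there and by $y$ on $[x_-,x_+]$.

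Since $V\ge\pi/\sqrt{x_++w}$ and $\omega'U\le2\sqrt{w/(x_-x_+)}$, the ratio $\omega'U/V$ is bounded. Thus
$$\Phi(0)\ge\tfrac12e^{-\omega'k\pi U/V}\ge cy^{\omega'}.$$
Cauchy's formula for $(\Phi(x)-\Phi(0))/x$ gives
$$\Phi(x)=\Phi(0)+\frac1\pi\int_w^\infty\frac{x}{x+v}\operatorname{Im}\Phi(-v+i0)\,\frac{dv}v .$$

Let $J=\lceil\sqrt n\log n\rceil$ and $w_i=we^{(i-1)/\sqrt n}$. On $[w_i,w_{i+1}]$, for $1\le i\le J$, replace $x/(x+v)$ by $x/(x+w_i)$, and discard the integral beyond $w_{J+1}\ge nw$. The error on $[x_-,x_+]$ is $O(n^{-1/2}\log n)=o(y)$. Dividing by $\log^2n$, we obtain a function
$$\phi(x)=\phi_0+\sum_{i=1}^J\frac{\rho_ix}{x+w_i}$$
with real coefficients such that
$$\sum_i|\rho_i|\le\frac1{\log n},\qquad\sup_{[x_-,x_+]}|\phi|\le\frac{2y}{\log^2n},\qquad\phi_0\to0,\qquad\frac{\phi_0^2}\lambda\to\infty.\tag{15}$$
The last assertion follows from $y^{2\omega'}\ge\lambda^{(1+\eta/2)/(1+\eta)}$ and (14).

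*Step 2: The prior.* Let $S=\{1,\dots,s-1\}$ and $d=(s-1)q$. For $1\le i\le J$, set $\alpha_i=|\rho_i|^{1/2}$ and $t_i=\operatorname{sign}(\rho_i)\alpha_i$. Add one more index, with $w_0=w$, $\alpha_0=(s\lambda)^{1/4}$ and $t_0=0$. Then $\|\alpha\|\to0$ and $\|t\|^2\le1/\log n$.

Given a $d\times(J+1)$ matrix $g=(g_0,\dots,g_J)$, let $(X_S,Y)$ have density proportional to
$$\exp\Big[-\tfrac12\Big\{\|X_S\|^2+Y^2+\sum_i(g_i^TX_S-\alpha_iY)^2\Big\}\Big].$$
Its precision matrix has determinant $\det(I+\alpha\alpha^T+\Gamma)$, where $\Gamma=g^Tg$. Give $g$ the prior density proportional to
$$\det(I+\alpha\alpha^T+\Gamma)^{-n/2}\exp\Big(-\frac n2\sum_iw_i\|g_i\|^2\Big).$$
The determinant cancels the one in the likelihood, a device due to Kiefer and Schwartz (1965). Given $(\mathbf X_S,\mathbf Y)$, the columns of $g$ are therefore independent, with
$$g_i\sim N(\alpha_iV_i\mathbf X_S^T\mathbf Y,\,V_i),\qquad V_i=(\mathbf X_S^T\mathbf X_S+nw_iI)^{-1}.\tag{16}$$

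Under $P_0$, all groups outside $S$ are independent standard normal noise. Under $P_j$, for $s\le j\le r$, we change group $j$ to
$$X_j=Z+(\phi_0Y+X_S^Tgt)\,v .$$
Here $Z\sim N(0,I_q)$ is independent noise, and $v$ is a uniform unit vector, drawn once for the whole sample.

Given $g$, the covariance of $(X_S,Y)$ is at most $I$, and that of $X_S$ is the identity on the orthogonal complement of the columns of $g$. Thus $nG$ lies between standard Wishart matrices with $d-J-1$ and $d$ degrees of freedom. By (T1), the event
$$\mathcal E=\{\text{all eigenvalues of }G\text{ lie in }[x_-,x_+],\ \ \|\mathbf Y\|^2\le2n\}$$
has probability tending to one.

*Step 3: The eigenvalue condition.* Let $l=\lceil\log^2n\rceil$. The vector field $g\mapsto g\Gamma^l$ has divergence
$$(d+l)\operatorname{tr}\Gamma^l+\sum_{i=0}^{l-1}\operatorname{tr}\Gamma^{i+1}\operatorname{tr}\Gamma^{l-1-i}\le\{d+l(J+2)\}\operatorname{tr}\Gamma^l .$$
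Its inner product with the gradient of the negative log prior is
$$n\operatorname{tr}\big[\Gamma^{l+1}\{(I+\alpha\alpha^T+\Gamma)^{-1}+\operatorname{diag}(w_i)\}\big].$$
By integration by parts, the divergence and this inner product have the same expectation. Use $\alpha\alpha^T\preceq\|\alpha\|^2I$ and $w_i\ge w$. If $\ell_i$ are the eigenvalues of $\Gamma$, we get
$$\mathbb E\sum_i\ell_i^{\,l}\,\Psi(\ell_i)\le0,\qquad\Psi(\ell)=\frac{\ell}{1+\|\alpha\|^2+\ell}+w\ell-\delta-\frac{l(J+2)}n .$$

The function $\Psi$ is increasing and at least $-2\delta$. The definition of $w$ gives $\Psi(1/b'-1)=o(1)$. Fix $1/b'-1<\ell'<\ell''<1/b-1$. Then $\Psi\ge c\delta$ on $[\ell',\infty)$, and so
$$P(\|\Gamma\|>\ell'')\le C(J+1)(\ell'/\ell'')^l\to0 .$$

When $\|\Gamma\|\le\ell''$, the covariance of $(X,Y)$ under $P_j$, given the parameters, is $\operatorname{diag}\{(I+gg^T)^{-1},I\}+o(1)$ in operator norm. This holds because $\|\alpha\|$, $\|t\|$ and $\phi_0$ tend to zero. Since $1/(1+\ell'')>b$, multiplying $X$ by a fixed constant slightly below 1 gives (C1). This known rescaling preserves information and only enlarges the coefficients, so we suppress it.

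*Step 4: The signal condition.* Completing the square in $Y$ in the joint density gives
$$\beta_S=\frac{g(\alpha-\phi_0t)}{1+\|\alpha\|^2+\phi_0^2},\qquad\beta_j=\frac{\phi_0v}{1+\|\alpha\|^2+\phi_0^2},$$
and all other coefficients vanish. By (15), $\|\beta_j\|^2/\lambda\to\infty$.

On $\mathcal E$, the term $\alpha_0g_0$ and (16) show that $\beta_S$ is conditionally Gaussian with covariance at least $c\alpha_0^2I/(ns)$. By (T4), with conditional probability at least $1-se^{-cn}$, every group in $S$ has squared coefficient norm at least
$$c\alpha_0^2/s=c\lambda/\sqrt{s\lambda}\gg\lambda.$$
Since $\operatorname{Var}(Y)\le1$, the prior under $P_j$ gives $\Theta$ probability $1-o(1)$, uniformly in $j$.

*Step 5: The hidden group resembles noise.* Condition on $(\mathbf X_S,\mathbf Y)\in\mathcal E$. Under $P_j$, we have $\mathbf X_j=\mathbf Z+Hv^T$ with $H=\phi_0\mathbf Y+\mathbf X_Sgt$. By (16), $H$ is Gaussian with mean
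$$\bar H=\phi(G)\mathbf Y$$
and covariance $\sum_it_i^2G(G+w_iI)^{-1}\preceq\|t\|^2I$. By (15), $\|\bar H\|^4\le CnL/\log^8n$.

Let $\chi^2$ be the conditional chi-square divergence between the data distributions under $P_j$ and $P_0$. For an independent copy $(H',v')$ and $\tau=v^Tv'$, the usual second moment identity is
$$1+\chi^2=\mathbb E\exp(\tau H^TH').$$
Diagonalize the covariance of $H$, and call its eigenvalues $\sigma_i$. Given $\tau$, the expectation equals
$$\prod_{i=1}^n(1-\tau^2\sigma_i^2)^{-1/2}\exp\Big(\frac{\tau\bar H_i^2}{1-\tau\sigma_i}\Big)\le\exp\big(n\|t\|^4\tau^2+2|\tau|\|\bar H\|^2\big).$$
We have $2|\tau|\|\bar H\|^2\le q\tau^2/\log n+\|\bar H\|^4\log n/q$. The even moments of $\sqrt q\,\tau$ are at most those of a standard normal variable, so $\mathbb Ee^{uq\tau^2}\le(1-2u)^{-1/2}$ for $0\le u<1/2$. Therefore $\chi^2\le\chi_n^2$ on $\mathcal E$, for a deterministic sequence with
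$$1+\chi_n^2=(1+o(1))\exp(CL/\log^7n).$$

*Step 6: Conclusion.* Put $A_j=\{j\in\hat{\mathcal D}\}\cap\mathcal E$. The law of $(\mathbf X_S,\mathbf Y)$ is the same under $P_0$ and $P_j$, so Cauchy–Schwarz gives
$$P_j(A_j)\le P_0(A_j)+\{\chi_n^2P_0(A_j)\}^{1/2}.$$
Also $\sum_jP_0(A_j)\le m$. Averaging over $j$ and using Steps 2–4, we obtain
$$\inf_\Theta P(\mathcal D\subseteq\hat{\mathcal D})\le\frac m{r-s+1}+\Big(\frac{m\chi_n^2}{r-s+1}\Big)^{1/2}+o(1).$$
In (a), $\chi_n^2\le r^{o(1)}$ and $r-s+1\ge r/2$. In (b), $\chi_n^2\to0$. Both assertions follow.

If $\delta_\infty\le1$, then $\omega\to1$. Omit $g$, take $\phi\equiv\phi_0=y/\log^2n$, and let $\mathcal E=\{\|\mathbf Y\|^2\le2n\}$. The only active group is then $j$, the covariance is $I+o(1)$, and $\phi_0^2/\lambda\to\infty$. After the same rescaling, Steps 5 and 6 apply with $t=0$. ∎

### S.5. Proof of Theorem 3

Let $\operatorname{Var}(Y)=1$. Steps 2–4 of Section S.3 use only second moments, inequality (9) and the bound on $\|\mathbf Y\|$. The last still holds with probability $1-e^{-cn}$, so it suffices to construct scores satisfying (9).

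Put $k_0=\lceil\vartheta^{-1}\log(32b^{-3/2}\lambda^{-1/2})\rceil$. Let $z_1,\dots,z_{k_0}$ be the Chebyshev nodes of $[b,1]$, so that
$$\sup_{z\in[b,1]}\prod_k|1-z/z_k|\le2e^{-\vartheta k_0}.$$
Split the sample into $2k_0+2$ batches of size $n'=\lfloor n/(2k_0+2)\rfloor$. Starting from $v_0=0$, compute
$$v_k=v_{k-1}+\frac{\mathbf X_S^T(\mathbf Y-\mathbf X_Sv_{k-1})}{n'z_k}\quad(k\le k_0),\qquad\hat c=\frac{\mathbf X_j^T(\mathbf Y-\mathbf X_Sv_{k_0})}{n'},$$
using a fresh batch each time. Compute an independent copy $\hat c'$ from the remaining batches, and set $\nu_{j|S}=\max(\hat c^T\hat c',0)^{1/2}$.

The mean $\bar c=\mathbb E\hat c$ follows the population recursion. Since $\|\Sigma_S^{-1}\gamma_S\|\le b^{-1/2}$,
$$\|\bar c-c_{j|S}\|\le2b^{-1/2}e^{-\vartheta k_0}\le b\sqrt\lambda/16 .$$

Take $L'=CsL$, which is at most $n'$ by (8). Each of the following standard bounds (Vershynin 2018) fails with probability at most $Ce^{-L'}$, for $u$ and $v$ independent of the batch:

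- The batch matrix $(\mathbf X_S,\mathbf X_j)$ has norm at most $C\sqrt{sq}$.
- The residual satisfies $\|\mathbf Y-\mathbf X_Sv\|\le C\sqrt{n'}(1+\|v\|)$.
- The batch average of $u^TX(Y-X_S^Tv)$ is within $C\|u\|(1+\|v\|)\sqrt{L'/n'}$ of its mean.

A union bound over all uses below has total probability at most $e^{-2L}$.

With $A=C\sqrt{sk_0}\ge1/b$, the first two bounds give $1+\|v_k\|\le A^k$ and $\|\hat c'\|\le A^{k_0+1}$. Unrolling the recursion writes $\hat c-\bar c$ as a sum over $k\le k_0+1$. The $k$th term is the conditionally centered average from batch $k$, multiplied by a deterministic matrix of norm at most $b^{-(k_0+1-k)}$. The third bound therefore gives
$$|u^T(\hat c-\bar c)|\le Ck_0A^{k_0}\|u\|\sqrt{L'/n'}$$
for $u$ independent of these batches. Apply this with $u=\hat c'$, and apply its analogue for $\hat c'$ with $u=\bar c$. We obtain
$$\big|\hat c^T\hat c'-\|\bar c\|^2\big|\le Ck_0A^{2k_0+1}\sqrt{L'/n'}=s^{(1+o(1))k_0}\,\varepsilon,$$
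because $k_0\to\infty$ and $\log k_0=o(\log s)$.

By the signal assumption and Lemma 1, $k_0\log s\le(1-\eta+o(1))\log(1/\varepsilon)$. The error is thus at most $\varepsilon^{\eta-o(1)}$. Since $\omega\to0$, we have $\lambda=\varepsilon^{o(1)}$, so the error is $o(\lambda)$. This proves (9). ∎
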